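\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pc}{p^{\uparrow}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The monotone closure of the projection theta number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silvestri's projection theta number is an SDP lower bound on the chromatic number. It never exceeds the Szegedy number, and it may increase when nodes are deleted. We ask how much of the gap disappears if it is maximized over all subgraphs. The resulting closure satisfies the sandwich theorem and is NP-hard to compute. Passing to the closure lowers the worst ratio to the Szegedy number on $n$ nodes from $\Theta(\sqrt n)$ to $\Theta(\log n)$. Nearly all of the remaining gap occurs at the smallest possible values: for every $\eps>0$, there are graphs whose subgraphs all have projection bound at most $2+\eps$, although the Lov\'asz bound of the whole graph is $(\log n)^{1-o(1)}$.
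\end{abstract}

\section{Introduction}

\subsubsection*{Background}

A colouring of a graph $G$ can be encoded by the orthogonal projection onto the vectors that are constant on colour classes. This matrix is doubly stochastic, vanishes on the edges, and has the number of colours as its trace. Silvestri \cite{Sil} relaxed this model to an SDP and obtained the lower bound $p(G):=\hat\vartheta(\overline G)$ on $\chi(G)$. He proved that it is at most the Szegedy number $t(G):=\vartheta^+(\overline G)$, with equality for vertex-transitive graphs.

In general, $p(G)$ can be smaller than the clique number $\omega(G)$. The reason suggested in \cite[Section 5]{Sil} is that $p$ is not monotone under taking subgraphs. Indeed, every bad example given there contains a subgraph on which $p$ returns the value $\chi(G)$.

\subsubsection*{Summary}

We test this explanation on the least monotone parameter above $p$,
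\[
\pc(G):=\max\{p(H)\mid H\text{ is a subgraph of }G\}.
\]
If monotonicity were all that is missing, $\pc$ should be comparable to $t$. Is $t(G)$ bounded by a multiple of $\pc(G)$, or at least by some function of it?

Both answers are negative. The largest value of $t/\pc$ on $n$ nodes is $\Theta(\log n)$ (Theorem \ref{thm:log}). Moreover, for every $\eps>0$ there are arbitrarily large graphs with
\[
\pc(G)\le 2+\eps\qquad\text{and}\qquad t(G)\ge\vartheta(\overline G)\ge c_\eps\frac{\log n}{(\log\log n)^{12}}
\]
(Theorem \ref{thm:two}). The constant $2$ is optimal, and so is the growth rate up to the power of $\log\log n$. We also show that $\pc$ is NP-hard, that closing $p$ under homomorphisms gives exactly $t$, and that the worst additive gap $t-p$ is $n/4-O(1)$. The lower bound on this gap in \cite{Sil} is about $0.1213\,n$.

\subsubsection*{Related Work}

We know of no earlier study of $\pc$. The closest work concerns the Hall ratio, the maximum of $|V(H)|/\alpha(H)$ over all subgraphs $H$. Dvo\v{r}\'ak, Ossona de Mendez and Wu \cite{DOW} showed that it can be bounded while the fractional chromatic number is unbounded, and Steiner \cite{Ste} showed that their quotient can be $(\log n)^{1-o(1)}$. We borrow from this line of work the use of random graphs with layers of very different sizes, which goes back to \cite{PRS}.

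Those results do not transfer to our setting. A lower bound on the fractional chromatic number gives no lower bound on the smaller number $t$. Also, $p$ is additive under joins whatever the sizes of the parts, so small layers cannot simply be ignored. Our second construction exploits the difference between the Schrijver and Lov\'asz numbers, for which large gaps are known \cite{Bal}. Other borrowed ideas are credited where they are used.

\subsubsection*{Organization of the paper}

Section \ref{sec:pre} collects definitions and tools. Section \ref{sec:closure} establishes the basic properties of $\pc$. Sections \ref{sec:log} and \ref{sec:two} contain the two constructions.

\subsection{Notation}

Vectors and matrices are set in bold. We write $\e$ and $\mb J$ for the all-ones vector and matrix, $\e_S$ for the characteristic vector of $S$, and $y(S)=\sum_{i\in S}y_i$. The orders $\ge$ and $\succeq$ are entrywise and semidefinite, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or spectral norm. Graphs are simple, $n$ is the number of nodes of $G$, and $N(i)$ is the set of neighbours of $i$. A \emph{non-edge} is a pair of distinct non-adjacent nodes.

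\section{Preliminaries}\label{sec:pre}

\subsection{The relaxations}

Let $\mathcal K(G)$ be the cone of non-negative positive semidefinite matrices that vanish on the edges of $G$. Then
\begin{align}
p(G)&=\min\{\tr(\mb R)\mid \mb R\in\mathcal K(G),\ \mb R\e=\e\},\label{eq:p}\\
t(G)&=\min\{\max\nolimits_i X_{ii}\mid \mb X\in\mathcal K(G),\ \mb X\succeq\mb J\}\label{eq:t}\\
&=\max\{\la\mb J,\mb Y\ra\mid \mb Y\succeq\mb 0,\ \tr(\mb Y)=1,\ Y_{ij}\le0\text{ on non-edges}\}.\label{eq:tdual}
\end{align}
Requiring $Y_{ij}=0$ on non-edges in \eqref{eq:tdual} gives the Lov\'asz number $\vartheta(\overline G)$. Adding $\mb Y\ge\mb 0$ gives the Schrijver number $\vartheta^-(\overline G)$. We have $\omega(G)\le\vartheta^-(\overline G)\le\vartheta(\overline G)\le t(G)\le\chi(G)$; see \cite{GL}. It follows from \eqref{eq:t} that $t(H)\le t(G)$ whenever there is a homomorphism $H\to G$.

\begin{theorem}[\cite{Sil}]\label{thm:sil}
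Every graph satisfies $p(G)\le t(G)$, and vertex-transitive graphs satisfy $p(G)=t(G)$.
\end{theorem}

\begin{lemma}[\cite{Lov}]\label{lem:eig}
Let $\mb Z$ be symmetric and supported on the edges of $G$, with $\mb Z\succeq-s\mb I$ and $s>0$. Then $\vartheta(\overline G)\ge1+\lambda_{\max}(\mb Z)/s$. If $\mb Z\ge\mb 0$, the same bound holds for $\vartheta^-(\overline G)$.
\end{lemma}
\begin{proof}
Take $\mb Y=(\mb I+\mb Z/s)\circ\mb x\mb x^\top$ for a top unit eigenvector $\mb x$, chosen non-negative if $\mb Z\ge\mb 0$.
\end{proof}

\subsection{Tools}

\begin{enumerate}[(T1)]
\item A sum $X$ of independent $0/1$ variables satisfies $\Pr[X\ge k]\le2^{-k}$ for $k\ge6\,\mathbb EX$ (Chernoff).
\item Let $\mb X$ be symmetric of order at most $n$, with independent centred entries on and above the diagonal. Suppose $|X_{ij}|\le b$ and $\sum_j\mathbb EX_{ij}^2\le\sigma^2$ for all $i,j$. Then $\|\mb X\|\le4\sigma+Cb\sqrt{\log n}$ with probability at least $1-1/n$, where $C$ is absolute \cite[Corollary 3.12, Remark 3.13]{BvH}. A rectangular matrix is treated as the off-diagonal block of a symmetric one.
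\item If $\Delta\in\mathbb N$ and every node set $S$ spans at most $\Delta|S|$ edges, then the graph has an orientation with out-degrees at most $\Delta$ \cite{Hak}.
\item Let $\gamma_2(\mb E)$ be the least value of $\max_i\|\mb r_i\|\cdot\max_j\|\mb s_j\|$ over all factorizations $E_{ij}=\la\mb r_i,\mb s_j\ra$. This is a norm, and it is at most the largest Euclidean norm of a column of $\mb E$.
\end{enumerate}

\section{The monotone closure}\label{sec:closure}

Adding edges shrinks the feasible set of \eqref{eq:p}, so only induced subgraphs matter for $\pc$. Since $p(K_k)=k$ and $t$ is monotone, Theorem \ref{thm:sil} gives
\[
\omega(G)\le\pc(G)\le t(G)\le\chi(G).
\]
Thus $\pc$ is exact on perfect graphs. An odd cycle $C_k$ is vertex-transitive with $\vartheta(\overline{C_k})=1+1/\cos(\pi/k)>2$ \cite{Lov}. Hence $\pc(G)\le2$ holds precisely for bipartite graphs.

\subsection{Certificates}

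\begin{definition}
A \emph{certificate} on $U\subseteq V(G)$ is a vector $\mb y\in\mathbb R^U$ for which there are vectors $(\mb a_i)_{i\in U}$ with $\|\mb a_i\|^2=1-y_i$ for all $i$ and $\la\mb a_i,\mb a_j\ra\le-\frac12(y_i+y_j)$ on non-edges. It is \emph{positive} if all $y_i>0$.
\end{definition}

Equivalently, the vectors satisfy $\|\mb a_i-\mb a_j\|^2\ge2$ on non-edges. Restrictions of certificates are certificates.

\begin{lemma}\label{lem:cert}
\begin{enumerate}[(i)]
\item $p(G[U])$ is the maximum of $y(U)$ over all certificates on $U$, and $\pc(G)$ is the maximum of $y(U)$ over all $U$ and all positive certificates on $U$.
\item A certificate on $U$ satisfies $\la\mb y,\mb R\e\ra\le\tr(\mb R)$ for all $\mb R\in\mathcal K(G[U])$.
\item If $S\subseteq U$ is stable, then $y(S)\le1$. Equality implies $y_i=1/|S|$ for all $i\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part of (i) is the dual of \eqref{eq:p}. Strong duality and attainment hold because $\mb I$ is feasible and positive definite, and all other constraints are polyhedral. For the second part, discard the nodes with $y_i\le0$. For (ii), note that $0\le\sum_{i,j}R_{ij}\la\mb a_i,\mb a_j\ra\le\tr(\mb R)-\la\mb y,\mb R\e\ra$. For (iii), let $s=|S|\ge1$. Summing over $S$,
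\[
s(s-y(S))=s\sum_i\|\mb a_i\|^2=\Big\|\sum_i\mb a_i\Big\|^2+\sum_{i<j}\|\mb a_i-\mb a_j\|^2\ge s(s-1).
\]
In case of equality, the $\mb a_i$ form a regular simplex centred at the origin, so they have equal norms.
\end{proof}

\begin{theorem}
Deciding whether $\pc(G)\ge k$ is NP-hard.
\end{theorem}
\begin{proof}
We reduce from 1-in-3-SAT without negations \cite{Sch}, where we may assume that every variable occurs in a clause. For a variable $x$, create nodes $x_0,x_1$ for its two values. For a clause $C=\{x,x',x''\}$, create nodes $C_x,C_{x'},C_{x''}$ for its three satisfying assignments, indexed by the true variable. Join two nodes if their partial assignments are compatible. Let $k$ be the number of variables plus the number of clauses. The $k$ groups of nodes form a colouring, and $k$-cliques correspond to solutions. It suffices to show that $\pc(G)\ge k$ implies $\omega(G)\ge k$.

Let $\mb y$ be a positive certificate with $y(U)\ge k$. By Lemma \ref{lem:cert}(iii), every class $S$ of every $k$-colouring has $y(S\cap U)=1$. The groups of $C$ and $x$ can be recoloured as $\{C_x,x_0\}$ and $\{C_{x'},C_{x''},x_1\}$. So every node lies in a class of size two in some $k$-colouring, which gives $y_i\in\{\frac12,1\}$ and $\|\mb a_i\|^2\le\frac12$ on $U$.

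Consequently, the two ends of a non-edge in $U$ have non-zero antipodal vectors. Each group meets $U$ either in one node with vector $\mb 0$ or in such a pair. Select the former nodes, and from each pair select the node on the positive side of a fixed generic hyperplane through the origin. This is a $k$-clique.
\end{proof}

\subsection{Comparison with the Szegedy number}

Part (i) below uses a standard level set argument; compare \cite{BN}.

\begin{theorem}\label{thm:upper}
Every graph $G$ satisfies
\[
\text{(i) }\ t(G)\le(1+\tfrac14\ln n)\,\pc(G),\qquad
\text{(ii) }\ t(G)=\sup_{H\to G}p(H),\qquad
\text{(iii) }\ t(G)^2\le n\,p(G).
\]
\end{theorem}
\begin{proof}
Put $t=t(G)$. Write an optimal solution of \eqref{eq:tdual} as $\mb B\circ\mb x\mb x^\top$ with $x_i=\sqrt{Y_{ii}}$, where row $i$ of $\mb B$ is $\e_i^\top$ if $x_i=0$. Then $\mb B\succeq\mb 0$ has unit diagonal and is non-positive on non-edges, $\|\mb x\|=1$, and $\mb x^\top\mb B\mb x=t$. A feasible $\mb R$ for $p(G[U])$ satisfies $\mb R\succeq\mb J/|U|$ and $\sum_{i,j\in U}B_{ij}R_{ij}\le\tr(\mb R)$. Hence
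\begin{equation}\label{eq:flat}
\e_U^\top\mb B\e_U\le|U|\,p(G[U]).
\end{equation}

(i) Assume $x_1\ge\dots\ge x_n\ge x_{n+1}:=0$. The triangle inequality for the seminorm defined by $\mb B$ gives
\[
\sqrt t\le\sum_k(x_k-x_{k+1})\sqrt{k\,\pc(G)}=\sqrt{\pc(G)}\sum_kx_k\big(\sqrt k-\sqrt{k-1}\big).
\]
Now apply Cauchy--Schwarz and $(\sqrt k-\sqrt{k-1})^2\le\int_{k-1}^k\frac{ds}{4s}$ for $k\ge2$.

(ii) If $H\to G$, then $p(H)\le t(H)\le t$. Conversely, obtain $H$ by replacing each node $i$ with $m_i\ge1$ non-adjacent copies. Let the columns of $\mb\Phi$ be the normalized characteristic vectors of these sets of copies. Then \eqref{eq:flat} applies to $H$ and $\mb I+\mb\Phi(\mb B-\mb I)\mb\Phi^\top$. It gives $p(H)\ge\mb z^\top\mb B\mb z$ for $z_i=\sqrt{m_i/|V(H)|}$, and we let $\mb z\to\mb x$.

(iii) The vector $\mb x$ maximizes $\mb x^\top\mb B\mb x$ over non-negative unit vectors. Therefore $\mb B\mb x=t\mb x$, by the Lagrange condition on its support and by the choice of $\mb B$ elsewhere. Thus $\mb B\succeq t\mb x\mb x^\top$, so $x_i\ge\sqrt t\,x_i^2$ and $\e^\top\mb B\e\ge t\la\e,\mb x\ra^2\ge t^2$. Apply \eqref{eq:flat}.
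\end{proof}

\begin{example}
Let $G$ consist of $K_k$ and $n-k$ isolated nodes. Adding $(k\mb I-\mb J)/n$ to the clique block of $\mb J/n$ gives a feasible matrix for \eqref{eq:p}. So $p(G)\le1+k(k-1)/n$, whereas $t(G)=k$. Take $k=\lceil n/2\rceil$ and $k=\lceil\sqrt n\rceil$, and compare with Theorem \ref{thm:upper}(iii) and $p\ge1$. Over all graphs on $n$ nodes, we obtain
\[
\frac n4-\frac12\le\max(t-p)\le\frac n4,\qquad\max\frac tp=\Theta(\sqrt n).
\]
\end{example}

\section{A logarithmic gap}\label{sec:log}

Both constructions rely on the following lemma, which limits the weight that a certificate can put on a small part of its support. The vectors in the proof are of the kind used for Max-Cut in \cite{CKL}.

\begin{lemma}\label{lem:small}
Let $G$ be triangle-free, let $\mb y$ be a positive certificate on $U$, and let $A,B\subseteq U$ with $B\ne\emptyset$. If $G[A\cup B]$ has an orientation with out-degrees at most $\Delta$, where $\Delta\ge1$, then
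\begin{align}
\sum_{i\in A}y_i\,|B\setminus N(i)|&\le12\sqrt{\Delta|A||B|},\label{eq:small1}\\
y(A)&\le1+24\sqrt{\Delta|A|/|B|}.\label{eq:small2}
\end{align}
\end{lemma}
\begin{proof}
We may assume $U=A\cup B$ and $A\neq\emptyset$. Put $\mb v_i=\Delta^{1/4}\e_i-\Delta^{-1/4}\sum_{i\to j}\e_j$ and $X_{ij}=1+\la\mb v_i,\mb v_j\ra$. As there are no triangles, $\mb X$ vanishes on edges. All its other entries are at least $1$, and $X_{ii}\le3\sqrt\Delta$. Let $\mb z=\e_A/\sqrt{|A|}+\e_B/\sqrt{|B|}$, so that $\|\mb z\|^2\le4$. Lemma \ref{lem:cert}(ii) with $\mb R=\mb X\circ\mb z\mb z^\top$ gives \eqref{eq:small1}.

Any two nodes with more than $|B|/2$ neighbours in $B$ have a common neighbour. These nodes therefore form a stable set, which has weight at most $1$. Applying \eqref{eq:small1} to the remaining nodes of $A$ gives \eqref{eq:small2}.
\end{proof}

\begin{theorem}\label{thm:log}
The maximum of $t(G)/\pc(G)$ over all graphs on $n$ nodes is $\Theta(\log n)$. The same holds with $\vartheta(\overline G)$ or $\vartheta^-(\overline G)$ in place of $t(G)$.
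\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}(i). For the lower bound, let $M$ be large and $q=M^2$. Take layers $V_1,\dots,V_M$ of sizes $n_u=8^{100M+u}$, so that $\log n=\Theta(M)$. For $u\le v$, join distinct nodes of $V_u$ and $V_v$ independently with probability $\rho_{uv}=\rho_{vu}=q^22^{v-u}/n_u$. With probability $1-o(1)$:
\begin{enumerate}[(a)]
\item for $u\le v$, every node of $V_v$ has at most $6q^22^{v-u}$ neighbours in $V_u$;
\item every $S\subseteq V_u$ spans at most $3|S|\,(q^2|S|/n_u+\log_2n)$ edges;
\item distinct triangles have no common node.
\end{enumerate}
Properties (a) and (b) follow from (T1) and union bounds. For (c), all $\rho_{uv}$ are at most $n^{-0.9}$, so the expected number of intersecting pairs of triangles is $O(n^{5-5.4}+n^{4-4.5})$. Delete one edge from each triangle and call the result $G$. The deleted edges form a matching.

\emph{The Schrijver number.} Put $x_i=n_u^{-1/2}$ for $i\in V_u$, so that $\|\mb x\|^2=M$. Before the deletion, let $Z_{ij}=x_ix_j/\rho_{uv}$ on the edges between $V_u$ and $V_v$, and $Z_{ij}=0$ elsewhere. Off the diagonal, $\mathbb E\mb Z$ agrees with $\mb x\mb x^\top$. All entries are at most $q^{-2}$, and the variances in a row from $V_u$ sum to at most
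\[
\sum_v\frac1{\rho_{uv}n_u}\le q^{-2}\Big(\sum_{k\ge0}2^{-k}+\sum_{k\ge1}16^{-k}\Big)\le3q^{-2}.
\]
Setting the entries of the deleted matching to zero changes $\mb Z$ by at most $q^{-2}$ in norm. By (T2), we may thus assume $\|\mb Z-\mb x\mb x^\top\|\le8/q$ after the deletion. Lemma \ref{lem:eig} yields $\vartheta^-(\overline G)\ge Mq/8$.

\emph{The closure.} Let $\mb y$ be a positive certificate on $U\ne\emptyset$. Put $U_u=U\cap V_u$ and $\alpha_u=|U_u|/n_u$, and choose $w$ to maximize $2^w\alpha_w$.

If $u\ge w$, then $\alpha_u\le2^{w-u}$. Using (b), (T3) and \eqref{eq:small2} with $A=B=U_u$, we get
\[
y(U_u)=O\big(q\,2^{-(u-w)/2}+\sqrt M\big).
\]
If $u<w$, then $|U_u|/|U_w|\le4^{u-w}$. Direct the edges between $V_w$ and $V_u$ towards $V_u$, and the edges inside these layers arbitrarily. By (a), all out-degrees are at most $12q^22^{w-u}$. Now \eqref{eq:small2} with $A=U_u$ and $B=U_w$ gives
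\[
y(U_u)\le1+O\big(q\,2^{-(w-u)/2}\big).
\]
Summing over $u$, we find $\pc(G)=O(q+M^{3/2})=O(q)$, so the ratio is $\Omega(M)$. For other values of $n$, add isolated nodes. By Lemma \ref{lem:cert}(iii), this raises $\pc$ by at most $1$.
\end{proof}

\section{Graphs whose closure is almost two}\label{sec:two}

In the preceding construction, $\pc(G)$ grows with $n$. We now keep it close to $2$. We first build a graph $F$ with large Lov\'asz number, together with nearly unit vectors whose inner products on edges are almost $-1$. We then stretch $F$ into a graph $G$ such that, in every subgraph, the errors can be repaired after discarding very few nodes.

Fix $0<\eps\le\frac1{10}$. Let $L$ be a sufficiently large integer and $M=2^L$. The constants in $O(\eps)$ are absolute. All other implied constants may depend on $\eps$.

\subsection{Repairing errors}

The polynomial in the following proof is adapted from Charikar \cite{Cha}.

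\begin{lemma}\label{lem:repair}
Let $H$ be a graph and let $\mb B\succeq\mb 0$ have diagonal entries at most $1+\eps$. Suppose that $B_{ij}=-1+E_{ij}+E_{ji}$ on all edges, where $\gamma_2(\mb E)\le\eps$. Then $t(H)\le2+O(\eps)$.
\end{lemma}
\begin{proof}
Write $E_{ij}=\la\mb r_i,\mb s_j\ra$ with all squared norms at most $\eps$. The matrices $E^\pm_{ij}=\frac12\la\mb r_i\pm\mb s_i,\mb r_j\pm\mb s_j\ra$ are positive semidefinite, with entries of modulus at most $2\eps$. They satisfy $\mb E+\mb E^\top=\mb E^+-\mb E^-$. Define
\[
Q_{ij}=\frac{B_{ij}+E^-_{ij}}{1-E^+_{ij}}=(B_{ij}+E^-_{ij})\sum_{k\ge0}(E^+_{ij})^k.
\]
By the Schur product theorem, $\mb Q\succeq\mb 0$. Moreover, $Q_{ij}=-1$ on edges and $Q_{ii}\le1+7\eps$.

Choose an even $k\in[1/\eps,2/\eps]$ and put $h(s)=1+(s^k+ks)/(k-1)$. This function is convex with $h(-1)=h'(-1)=0$, so it is non-negative. Also, $h-1$ has non-negative coefficients. Hence $X_{ij}=h(Q_{ij})$ is feasible for \eqref{eq:t}, and $X_{ii}\le h(1+7\eps)=2+O(\eps)$.
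\end{proof}

\subsection{The base graph}

The next lemma is an instance of the classical method of analytic continuation by conformal maps.

\begin{lemma}\label{lem:poly}
For fixed $\theta\in(0,1)$, there is a real polynomial $P$ of degree at most $\ell=O(L)$ such that $\theta^r\,|P(r)-(-1)^r|\le1/(2M)$ for all integers $r\ge0$.
\end{lemma}
\begin{proof}
The map $\psi(\zeta)=(\theta-\zeta)/(1-\theta\zeta)$ preserves the unit disc. By the binomial series,
\[
\psi(\zeta)^r=\theta^r(1-\zeta/\theta)^r(1-\theta\zeta)^{-r}=\theta^r\sum_{k\ge0}P_k(r)\zeta^k,
\]
where $P_k$ is a polynomial of degree at most $k$. Cauchy's estimate gives $\theta^r|P_k(r)|\le1$. At $\zeta_0=2\theta/(1+\theta^2)<1$ we have $\psi(\zeta_0)=-\theta$. So the weighted error of $P=\sum_{k\le\ell}\zeta_0^kP_k$ is at most $\zeta_0^{\ell+1}/(1-\zeta_0)$.
\end{proof}

\begin{lemma}\label{lem:base}
There is a triangle-free graph $F$ with $\log|V(F)|=\Theta(L^{12})$, partitioned into stable sets $F_1,\dots,F_M$, with the following properties.
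\begin{enumerate}[(i)]
\item For each $w\in\{1,\dots,M\}$, there are vectors $(\mb b_f)_{f\in V(F)}$ with $\|\mb b_f\|^2\le1+\eps$ such that $\la\mb b_f,\mb b_g\ra=-1$ on the edges meeting $F_w$, and $\la\mb b_f,\mb b_g\ra=-1+O(L^{-2})$ on all other edges.
\item There is a symmetric matrix $\mb Z$, supported on the edges, with $\mb Z\succeq-2\mb I$ and $\lambda_{\max}(\mb Z)\ge M-2$. Its absolute row sums are at most a number $\Lambda\ge M$ with $\log\Lambda=O(L\log L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $m\ge2$ such that $\phi=\pi/(2m)$ and $c=\cos\phi$ satisfy $c^{-2}\le1+\eps$. Let $d\in[L^6,2L^6]$ be prime. As in \cite{NW}, let $I_1,\dots,I_M\subseteq\mathbb F_d^2$ be the graphs of distinct polynomials of degree less than $L$. Then $|I_u|=d$ and $|I_u\cap I_v|<L$ for $u\neq v$.

Let $\Omega$ be the group of vectors over $\mathbb Z_{4m}$ indexed by $\mathbb F_d^2$. For $\mb x\in\Omega$, define the unit vector $\mb s_w(\mb x)=d^{-1/2}(\cos\phi x_j,\sin\phi x_j)_{j\in I_w}$. Then
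\[
\la\mb s_w(\mb x),\mb s_w(\mb x')\ra=\kappa_w(\mb x-\mb x'),\qquad\text{where }\kappa_w(\mb z):=\frac1d\sum_{j\in I_w}\cos\phi z_j.
\]
For $u\ne v$, put $c_{uv}=c+(1-c)|I_u\cap I_v|/d$. Call $\mb z\in\Omega$ \emph{good for $uv$} if
\[
\kappa_u(\mb z)=\kappa_v(\mb z)=c_{uv}\qquad\text{and}\qquad|\kappa_w(\mb z)+c^2|\le L^{-2}\quad\text{for all }w\ne u,v.
\]
Let $F_u=\{u\}\times\Omega$, and join $(u,\mb x)$ to $(v,\mb x')$ if $\mb x-\mb x'$ is good for $uv$.

(i) Take $\mb b_{(w,\mb x)}=-\mb s_w(\mb x)$, and $\mb b_{(u,\mb x)}=\mb s_w(\mb x)/c_{wu}$ for $u\ne w$. The claims follow from $c\le c_{wu}\le c+L^{-5}$. There is no triangle, since the sum of its three vectors would have negative squared norm.

(ii) Let $\nu_u$ be the law of a random element of $\Omega$ that is zero on $I_u$ and has independent uniform entries $\pm1$ elsewhere. Convolution with $\nu_u$ is a symmetric doubly stochastic matrix $\mb A_u$. Its eigenvalue at the character $\xi\in\Omega$ is $\hat\nu_u(\xi)=\prod_{j\notin I_u}\cos\phi\xi_j$. We will approximate $\mb A_u\mb A_v$ by a signed matrix supported on edges.

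Fix $u\ne v$ and put $S=\mathbb F_d^2\setminus(I_u\cup I_v)$. Let $r=r(\xi)$ count the $j\in S$ with $\xi_j$ odd. Each of them has $|\cos\phi\xi_j|\le c$, so $|\hat\nu_u(\xi)\hat\nu_v(\xi)|\le c^{2r}$. Take $P$ from Lemma \ref{lem:poly} with $\theta=c^2$. Substituting $r=\frac12\sum_{j\in S}(1-(-1)^{\xi_j})$ gives an expansion
\[
P(r)=\sum_{T\subseteq S,\ |T|\le\ell}\beta_T\prod_{j\in T}(-1)^{\xi_j}.
\]
To bound its coefficients, write $P(r)=\sum_{k\le\ell}\delta_k\binom rk$, where $\delta_k$ is the $k$-th forward difference of $P$ at $0$. Since $\theta\ge\frac12$, we have $|P|\le2^{\ell+1}$ on $\{0,\dots,\ell\}$, so $|\delta_k|\le2^{2\ell+1}$. Furthermore, $\binom rk$ is a sum of $\binom{|S|}k$ products of factors $\frac12(1-(-1)^{\xi_j})$. Hence $\sum_T|\beta_T|\le\beta$ for a number $\beta\ge1$, independent of $u,v$, with $\log\beta=O(L\log L)$.

Let $\nu_T$ be the translate of $\nu_u*\nu_v$ by $2m\,\e_{S\setminus T}$, and put $\mu_{uv}=\sum_T\beta_T\nu_T$. This signed measure is invariant under $\mb z\mapsto-\mb z$, and its Fourier transform is $\hat\nu_u\hat\nu_v\cdot(-1)^rP(r)$. By Lemma \ref{lem:poly}, convolution with $\mu_{uv}$ differs from $\mb A_u\mb A_v$ by at most $1/(2M)$ in norm.

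Next we show that $\mu_{uv}$ is almost supported on good elements. Draw $\mb z$ from $\nu_T$. The two equations in the definition of goodness always hold. For $w\ne u,v$, the number $\kappa_w(\mb z)$ is an average of $d$ independent terms in $[-1,1]$. All but at most $2L+\ell$ of them have mean $-c^2$, so $|\mathbb E\kappa_w(\mb z)+c^2|\le L^{-2}/2$. By Hoeffding's inequality, $\mb z$ fails to be good with probability at most $2M\exp(-dL^{-4}/8)$. The total variation of $\mu_{uv}$ outside the good elements is therefore at most
\[
2M\beta\exp(-L^2/8)\le1/(2M).
\]

Let $\mb Z$ have the entry $\mu_{uv}(\mb x-\mb x')$ on the edge joining $(u,\mb x)$ and $(v,\mb x')$, and zero off the edges. Its absolute row sums are at most $\Lambda:=M\beta$. The block matrix $(\mb A_u\mb A_v)_{u,v}$ is positive semidefinite and has the eigenvalue $M$. It differs from $\mb Z$ by at most $1$ in norm on each diagonal block and by at most $1/M$ on each other block. So the difference has norm at most $2$, which proves (ii).
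\end{proof}

\subsection{Stretching the base graph}

Put $K=|V(F)|^4$. For large $L$, this exceeds any fixed power of $\Lambda$.

\begin{definition}
Consider the pairs $(f,z)$ with $f\in F_v$ and $z$ a word of length $u$ over $K$ letters, where $1\le u\le v$. We call $u$ the \emph{depth} of the pair. The pair is a \emph{node} if $u=v$ and a \emph{cell} if $u<v$. A cell $(f,z)$ is identified with the set of nodes $(f,z')$ for which $z'$ starts with $z$.

Each node $(f,z)$ and each cell $(g,z')$ of the same depth $u$ are \emph{linked} independently with probability $\Lambda^4|Z_{fg}|K^{-u}$. The graph $G$ joins every node to all members of the cells linked to it.
\end{definition}

The map $(f,z)\mapsto f$ is a homomorphism $G\to F$, so $G$ is triangle-free. Its order satisfies $K^M\le n\le K^{M+1/4}$. Linking to whole cells makes the neighbours of a node at a smaller depth $u$ depend only on the first $u$ letters of its word. This prevents a subgraph from exploiting the large choice of nodes at much greater depths.

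\begin{lemma}\label{lem:stretch}
Put $\Delta=6M\Lambda^5$. With probability $1-o(1)$, the following statements hold.
\begin{enumerate}[(i)]
\item Every cell has at most $\Delta/M$ links. Hence directing all edges towards smaller depth gives out-degrees at most $\Delta$.
\item $\vartheta(\overline G)\ge M/3$.
\item Let $1\le w,h\le M$, and let $\mathcal A$ be a set of $k\le2MK^{w+1/2}$ nodes and cells with depths in $[w+h,w+2h)$. Then at most $10k$ links join a node of $\mathcal A$ to a cell that contains a cell of $\mathcal A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A cell has at most $\Lambda^5$ links in expectation. Apply (T1) and a union bound, using $\log n=O(ML^{12})$ and $\Lambda\ge M$. Each node lies in fewer than $M$ cells.

(ii) Let $\mb Y_u$ have the nodes of depth $u$ as rows and the cells of depth $u$ as columns. Its entry is $\Lambda^{-4}\operatorname{sign}(Z_{fg})$ for a linked pair and zero otherwise. This entry has mean $Z_{fg}K^{-u}$, and the variances in any row or column sum to at most $\Lambda^{-3}$. By (T2), with high probability $\|\mb Y_u-\mathbb E\mb Y_u\|\le1/M$ for all $u<M$.

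For nodes $i,j$ of depths $u<v$, put $Z'_{ij}=Z'_{ji}=K^{-(v-u)/2}(\mb Y_u)_{iC}$, where $C$ is the cell of depth $u$ containing $j$. All other entries are zero, so $\mb Z'$ is supported on the edges of $G$. The normalized characteristic vectors of the cells of one depth are orthonormal. Therefore
\[
\|\mb Z'-\mathbb E\mb Z'\|\le\sum_u\|\mb Y_u-\mathbb E\mb Y_u\|\le1.
\]
Also, $\mathbb E\mb Z'=\mb\Phi\mb Z\mb\Phi^\top$, where the columns of $\mb\Phi$ are the normalized characteristic vectors of the fibres of $G\to F$. Thus $\mb Z'\succeq-3\mb I$ and $\lambda_{\max}(\mb Z')\ge M-3$. Apply Lemma \ref{lem:eig}.

(iii) Fix $w,h$ and $k\ge1$, and put $\rho=K^{w+h}/k\ge K^{h/3}$. There are at most $K^{w+2h}/3$ nodes and cells of depth less than $w+2h$. So the number of choices for $\mathcal A$ is at most $(\rho K^h)^k\le\rho^{4k}$. A node and a cell of $\mathcal A$ determine at most one relevant potential link, and its probability is at most $\Lambda^5K^{-w-h}$. The probability that $10k$ of these links are present is at most
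\[
\binom{k^2}{10k}\big(\Lambda^5K^{-w-h}\big)^{10k}\le(\Lambda^5/\rho)^{10k}\le\rho^{-5k}.
\]
The total failure probability is at most $M^2\sum_{k\ge1}K^{-k/3}=o(1)$.
\end{proof}

Fix a graph $G$ with these properties. The chains in the next proof are a form of heavy path decomposition; compare \cite{HT}.

\begin{lemma}\label{lem:most}
Every non-empty $U\subseteq V(G)$ has a subset $X$ with $|X|\le2\Delta^{-6}|U|$ such that $t(G[U\setminus X])\le2+O(\eps)$.
\end{lemma}
\begin{proof}
\emph{The discarded nodes.} Let $w\ge1$ be the least integer with $|U|\le K^{w+1/2}$. Then $w\le M$. There are no nodes of depth less than $w$ if $w=1$, and at most $K^{w-3/4}\le K^{-1/4}|U|$ otherwise. Call a cell $C$ \emph{heavy} if $|C\cap U|\ge\Delta^7$. There are at most $M|U|/\Delta^7$ heavy cells, so at most $\Delta^{-6}|U|$ nodes are linked to one. Let $X$ consist of the nodes of $U$ that have depth less than $w$ or are linked to a heavy cell. It has the required size. Put $H=G[U\setminus X]$.

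Give each node $(f,z)$ of $H$ the vector $\mb b_f$ from Lemma \ref{lem:base}(i) for this $w$, and let $\mb B$ be the Gram matrix. Put $E_{ij}=B_{ij}+1$ if $ij$ is an edge of $H$ and $i$ has the smaller depth, and $E_{ij}=0$ otherwise. All entries of $\mb E$ are $O(L^{-2})$, and its rows of depth $w$ vanish. By Lemma \ref{lem:repair}, it suffices to show $\gamma_2(\mb E)=o(1)$.

\emph{Chains.} Give each non-heavy cell $C$ that meets $U$ the \emph{type} $\lfloor\log_2|C\cap U|\rfloor$. The number of types is $\tau=O(\log\Delta)=O(L\log L)$. A cell contains at most one cell of the next depth with the same type. So these cells are partitioned into \emph{chains}, that is, maximal nested sequences of cells with consecutive depths and equal type. There are at most $M|U|$ chains.

Say that a node $j\in U$ \emph{meets} a chain $\Gamma$ if it lies in some cell of $\Gamma$. In that case, let $D(j,\Gamma)$ be the greatest depth of such a cell. The cells containing $j$ are nested and their types are monotone, so $j$ meets at most $\tau$ chains.

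\emph{An orientation.} Form a bipartite graph between the nodes of $H$ of depth greater than $w$ and the chains. Join $i$ to $\Gamma$ if $i$ is linked to a cell of $\Gamma$. Split the nodes by depth into the $L$ windows $[w+h,w+2h)$, where $h=1,2,4,\dots,M/2$.

Consider any set of nodes from one window and any set of chains. Represent each chain by its deepest cell in that window, and ignore the chains that have none. This gives a set $\mathcal A$ of at most $(M+1)|U|$ nodes and cells. By Lemma \ref{lem:stretch}(iii), the chosen nodes and chains span at most $10|\mathcal A|$ edges. Applying (T3) to each window, we orient the bipartite graph so that nodes have out-degree at most $10$ and chains have out-degree at most $10L$.

\emph{The factorization.} Each non-zero $E_{ij}$ comes from a unique link between $i$ and a cell containing $j$. This cell is not heavy, so it belongs to a chain $\Gamma$. Write $\mb E=\mb E'+\mb E''$, where $\mb E'$ holds the entries with $\Gamma\to i$ and $\mb E''$ those with $i\to\Gamma$. Each column of $\mb E'$ has at most $10L\tau$ non-zero entries, so
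\[
\gamma_2(\mb E')=O\big(L^{-2}\sqrt{L\tau}\big).
\]

For $\mb E''$, we use the standard dyadic factorization of a triangular matrix. Let $\mb p_u$ indicate the dyadic intervals of $\{1,\dots,M\}$ that contain $u$. Let $\mb q_v$ indicate the maximal dyadic intervals inside $\{1,\dots,v\}$. Both have squared norm at most $L+1$, and $\la\mb p_u,\mb q_v\ra$ is $1$ if $u\le v$ and $0$ otherwise.

All nodes meeting a chain have the same image in $F$. So for $i\to\Gamma$, the value $B_{ij}+1$ is a fixed number $\eta_{i\Gamma}=O(L^{-2})$ for all nodes $j$ of $H$ meeting $\Gamma$. With $u(i)$ denoting the depth of $i$, put
\[
\mb r_i=\sum_{\Gamma:\ i\to\Gamma}\eta_{i\Gamma}\,\e_\Gamma\otimes\mb p_{u(i)},\qquad
\mb s_j=\sum_{\Gamma:\ j\text{ meets }\Gamma}\e_\Gamma\otimes\mb q_{D(j,\Gamma)}.
\]
A chain contributes to $\la\mb r_i,\mb s_j\ra$ exactly when $i\to\Gamma$ and its cell of depth $u(i)$ contains $j$. At most one chain does so, and hence $\la\mb r_i,\mb s_j\ra=E''_{ij}$. Since $\|\mb r_i\|=O(L^{-3/2})$ and $\|\mb s_j\|=O(\sqrt{L\tau})$, we conclude that
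\[
\gamma_2(\mb E)=O\big(\sqrt\tau/L\big)=O\Big(\sqrt{\log L/L}\Big)=o(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
For every $\eps>0$, there are $c_\eps>0$ and graphs $G$ of arbitrarily large order $n$ such that
\[
\pc(G)\le2+\eps\qquad\text{and}\qquad t(G)\ge\vartheta(\overline G)\ge c_\eps\frac{\log n}{(\log\log n)^{12}}.
\]
In particular, $t$ is not bounded by any function of $\pc$.
\end{theorem}
\begin{proof}
Take the graph $G$ above. We have $\log n=O(ML^{12})$ and $L\le\log_2\log_2n$, so the lower bound follows from Lemma \ref{lem:stretch}(ii).

Let $\mb y$ be a positive certificate on $U\neq\emptyset$. Suppose first that for some $i\in U$, the set $A=U\setminus N(i)$ has fewer than $\Delta^{-2}|U|$ elements. The set $U\cap N(i)$ is stable, so it has weight at most $1$. By \eqref{eq:small2} with $B=U$, we have $y(A)\le1+24\Delta^{-1/2}$. Thus $y(U)\le2+o(1)$.

Otherwise, $|U\setminus N(i)|\ge\Delta^{-2}|U|$ for all $i\in U$. Take $X$ from Lemma \ref{lem:most}. Then \eqref{eq:small1} with $A=X$ and $B=U$ gives
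\[
y(X)\le12\Delta^2\sqrt{2\Delta^{-5}}=o(1).
\]
By Lemma \ref{lem:cert}(i) and Theorem \ref{thm:sil},
\[
y(U\setminus X)\le p(G[U\setminus X])\le t(G[U\setminus X])\le2+O(\eps).
\]
Hence $\pc(G)\le2+O(\eps)$ for large $L$, and it remains to rescale $\eps$.
\end{proof}

\section{Conclusion}

The lack of monotonicity accounts for the polynomial gap between the projection theta number and the Szegedy number, but a logarithmic gap remains once it is removed. Maximizing over subgraphs restores exactness on perfect graphs and reduces the worst ratio from $\Theta(\sqrt n)$ to $\Theta(\log n)$, at the price of NP-hardness. Even a closure of $2+\eps$ is compatible with a nearly logarithmic Lov\'asz number. The Szegedy number is recovered exactly when nodes may also be duplicated.

Two questions are left open. For fixed $c>2$, Theorems \ref{thm:upper} and \ref{thm:two} determine the largest value of $t(G)$ subject to $\pc(G)\le c$ only up to a factor $(\log\log n)^{12}$, and we do not know whether $\Omega(\log n)$ is attained. We have also not determined whether the same separations hold for the stronger relaxation $\hat\vartheta'$ of \cite{Sil}.

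\end{document}
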